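\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathcal C^+}
\newcommand{\Cm}{\mathcal C^-}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\anti}{anti}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\sc\Large A Partial Sum Approach to Iterative Isotone Regression}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Guyader, J\'egou, N\'emeth and N\'emeth proved that alternating isotonic and antitonic regressions produces the same iterates whether one proceeds by backfitting or by boosting. Their proof rests on the characterization of isotone projection cones. We give a short proof from first principles. One inequality between partial sums yields an updating formula for isotonic regression, and this formula turns each backfitting step into a boosting step. The isotonicity of the projection becomes a corollary. So do the identifiability of the iterates and their convergence to the Jordan decomposition of the data, for which no theorem on alternating projections is needed.
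\end{abstract}

\section{Introduction}

Suppose that, in the regression model $Y=r(X)+\varepsilon$, the function $r$ has bounded variation on $[0,1]$. It then splits into a non-decreasing part and a non-increasing part, and one may try to estimate these two parts in turn. This is the principle of Iterative Isotone Regression, introduced by Guyader, J\'egou, N\'emeth and N\'emeth \cite{GJNN}.

\medskip

The basic step is the least squares fit of a monotone sequence \cite{Ayer,BBBB}. Denote the two monotone cones by
$$\Cp=\{u\in\R^n:\ u_1\leq\dots\leq u_n\}\qquad\textrm{and}\qquad\Cm=-\Cp.$$
The isotonic regression $\iso(z)$ and the antitonic regression $\anti(z)$ of $z\in\R^n$ are its Euclidean projections onto $\Cp$ and $\Cm$. In particular, $\anti(z)=-\iso(-z)$.

\medskip

There are two natural ways to alternate these projections. Backfitting \cite{BHT} discards one component and fits it anew to the data minus the other component. Boosting \cite{BY} keeps everything fitted so far and adds a fit of the current residual. The main theorem of \cite{GJNN} (Theorem 2 there; we follow the numbering of the arXiv version) says that the two procedures agree at every step, although the projections are not linear.

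\medskip

The only proof of this theorem known to us is the original one. It goes through the isotonicity property
\begin{equation}\label{eq:isotone}
z'-z\in\Cp\ \Rightarrow\ \iso(z')-\iso(z)\in\Cp.
\end{equation}
To obtain (\ref{eq:isotone}), the authors reduce the problem to a pointed cone, compute generators of that cone and of its polar, and apply the characterization of isotone projection cones due to Isac and N\'emeth \cite{IN86}; see also \cite{NN12}. A first induction then shows that the backfitting increments are monotone, and a second one identifies them by comparing distances. Later work provides other criteria for isotonicity, based on a general theory of lattice-like operations \cite{NN13}. In particular, isotonicity is equivalent to the subadditivity of the projection onto the dual cone \cite{N12}. Such criteria can replace the first stage of the proof, but they leave the two inductions in place.

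\medskip

Our observation is that the difference in (\ref{eq:isotone}) is easy to compute outright:
\begin{equation}\label{eq:intro}
z'-z\in\Cp\ \Rightarrow\ \iso(z')-\iso(z)=\iso\big(z'-\iso(z)\big).
\end{equation}
In words, when a non-decreasing vector is added to the data, refitting from scratch amounts to adding a fit of the new residual. This is precisely the passage from backfitting to boosting. The comparison of distances in \cite{GJNN} implicitly deduces (\ref{eq:intro}) from (\ref{eq:isotone}). What we contribute is a direct verification of (\ref{eq:intro}), a few lines long, in which (\ref{eq:isotone}) plays no part. Its only ingredient is the classical description of isotonic regression by partial sums \cite[Chapter 1]{BBBB}, whose proof we include.

\medskip

Section \ref{sec:update} presents the updating formula. Section \ref{sec:iir} states the equality of the two algorithms and derives their convergence, and Section \ref{sec:discussion} compares the argument with the original one. The remaining proofs are in the Appendix. Throughout, the data are fixed: for consistency and for stopping rules, the reader may consult \cite{GHJM,GJNN}.

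\section{Updating the projection onto the monotone cones}\label{sec:update}

For $z\in\R^n$, let $S(z)=(S_0(z),\dots,S_n(z))$ be the vector of partial sums and $\Delta(z)$ the vector of increments:
$$S_0(z)=0,\qquad S_i(z)=z_1+\dots+z_i,\qquad \Delta(z)=(z_2-z_1,\dots,z_n-z_{n-1}).$$
Inequalities between vectors are meant coordinatewise. The \emph{knots} of a vector $u\in\Cp$ are $0$, $n$, and the indices $i$ such that $u_i<u_{i+1}$. The sequence $i\mapsto S_i(u)$ is convex, and it is affine between consecutive knots.

\medskip

The following lemma is the textbook fact that $S(\iso(z))$ is the greatest convex minorant of $S(z)$.

\begin{lemma}\label{lem:sums}
Let $z\in\R^n$.
\begin{enumerate}
\item[(i)] A vector $u\in\Cp$ equals $\iso(z)$ if and only if $S(z-u)$ is non-negative and vanishes at the knots of $u$.
\item[(ii)] If $c\in\Cp$ and $S(c)\leq S(z)$, then $S(c)\leq S(\iso(z))$.
\end{enumerate}
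\end{lemma}

To prove the updating formula, it is enough to check that its right-hand side passes the test in (i).

\begin{proposition}\label{pro:update}
For all $z,z'\in\R^n$,
\begin{align}
z'-z\in\Cp\ &\Rightarrow\ \iso(z')=\iso(z)+\iso\big(z'-\iso(z)\big),\label{eq:up-iso}\\
z'-z\in\Cm\ &\Rightarrow\ \anti(z')=\anti(z)+\anti\big(z'-\anti(z)\big).\label{eq:up-anti}
\end{align}
\end{proposition}

The last terms of (\ref{eq:up-iso}) and (\ref{eq:up-anti}) lie in $\Cp$ and $\Cm$ respectively. Exchanging $z$ and $z'$ in (\ref{eq:up-anti}), we thus recover the isotonicity of both projections \cite[Corollary 2]{GJNN} in the following form. It will not be needed for the equality of the algorithms.

\begin{corollary}\label{cor:isotone}
If $\Delta(z)\leq\Delta(z')$, then
$$\Delta(\iso(z))\leq\Delta(\iso(z'))\qquad\textrm{and}\qquad\Delta(\anti(z))\leq\Delta(\anti(z')).$$
\end{corollary}

\section{Iterative Isotone Regression}\label{sec:iir}

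\subsection{Framework and notations}

Fix an arbitrary vector $y\in\R^n$. In the regression model, it lists the responses in increasing order of the design points. The backfitting and boosting procedures of \cite{GJNN} are the following.

\begin{algorithm}[H]
\caption{Iterative Isotonic Regression (\textsf{I.I.R.})}
\begin{algorithmic}
\STATE Start from $\hat b^{(0)}=0$ and set, for $k\geq1$,
\begin{align*}
\hat u^{(k)}&=\iso\big(y-\hat b^{(k-1)}\big),\\
\hat b^{(k)}&=\anti\big(y-\hat u^{(k)}\big),\\
\hat y^{(k)}&=\hat u^{(k)}+\hat b^{(k)}.
\end{align*}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Iterative Isotonic Bias Reduction (\textsf{I.I.B.R.})}
\begin{algorithmic}
\STATE Start from $\tilde y^{(0)}=0$ and set, for $k\geq1$,
\begin{align*}
\tilde u^{(k)}&=\iso\big(y-\tilde y^{(k-1)}\big),\\
\tilde b^{(k)}&=\anti\big(y-\tilde y^{(k-1)}-\tilde u^{(k)}\big),\\
\tilde y^{(k)}&=\tilde y^{(k-1)}+\tilde u^{(k)}+\tilde b^{(k)}.
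\end{align*}
\end{algorithmic}
\end{algorithm}

In the arXiv version of \cite{GJNN}, the definition of $\tilde b^{(k)}$ is misprinted, with $\hat u^{(k)}$ in place of $\tilde u^{(k)}$. The form above is the one used in the proofs there.

\subsection{Equality of the algorithms and convergence}

Each half-step of \textsf{I.I.R.} moves the input of the next projection by a vector of the appropriate monotone cone. Proposition \ref{pro:update} therefore applies all along the iteration, and gives the theorem of Guyader, J\'egou, N\'emeth and N\'emeth.

\begin{theorem}\label{theo:main}
For every $y\in\R^n$ and every $k\geq1$,
$$\hat u^{(k)}=\sum_{j=1}^k\tilde u^{(j)}\qquad\textrm{and}\qquad\hat b^{(k)}=\sum_{j=1}^k\tilde b^{(j)}.$$
In particular, $\hat y^{(k)}=\tilde y^{(k)}$.
\end{theorem}

We now turn to the limits. Write $\bar z$ for the mean of the coordinates of $z$, and $\circ$ for the coordinatewise product. There is exactly one pair $(u,b)\in\Cp\times\Cm$ with $u+b=y$ which satisfies the identifiability conditions
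\begin{equation}\label{eq:ident}
\Delta(u)\circ\Delta(b)=0,\qquad\bar u=\bar y,\qquad\bar b=0.
\end{equation}
Indeed, apart from the means, these requirements say that $\Delta(u)=\max(\Delta(y),0)$ and $\Delta(b)=\min(\Delta(y),0)$. This pair is the Jordan decomposition of $y$, denoted $(u^\star,b^\star)$. The next statement contains Proposition 1 and Corollary 3 of \cite{GJNN}, together with the identifiability of the iterates.

\begin{corollary}\label{cor:limits}
For every $k\geq1$, the pair $(\hat u^{(k)},\hat b^{(k)})$ satisfies (\ref{eq:ident}). Moreover,
$$\lim_{k\to\infty}\hat u^{(k)}=u^\star,\qquad\lim_{k\to\infty}\hat b^{(k)}=b^\star,\qquad\lim_{k\to\infty}\hat y^{(k)}=y.$$
\end{corollary}

\begin{proof}
Suppose that $\Delta(\hat b^{(k-1)})\geq\Delta(b^\star)$, as is the case for $k=1$. Then $\Delta(y-\hat b^{(k-1)})\leq\Delta(u^\star)$. Since $\iso(u^\star)=u^\star$, Corollary \ref{cor:isotone} gives $\Delta(\hat u^{(k)})\leq\Delta(u^\star)$. This in turn reads $\Delta(y-\hat u^{(k)})\geq\Delta(b^\star)$, and since $\anti(b^\star)=b^\star$, the same corollary gives $\Delta(\hat b^{(k)})\geq\Delta(b^\star)$. By induction, for all $k\geq1$,
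\begin{equation}\label{eq:bounds}
\Delta(b^\star)\leq\Delta(\hat b^{(k)})\leq0\leq\Delta(\hat u^{(k)})\leq\Delta(u^\star).
\end{equation}
As $\Delta(u^\star)\circ\Delta(b^\star)=0$, this forces $\Delta(\hat u^{(k)})\circ\Delta(\hat b^{(k)})=0$. Next, Lemma \ref{lem:sums}(i) at the knot $n$ shows that $\iso$, and hence $\anti$, preserves the mean. By induction, $\hat u^{(k)}$ has mean $\bar y$ and $\hat b^{(k)}$ has mean $0$, so (\ref{eq:ident}) holds.

\medskip

By Theorem \ref{theo:main}, $\Delta(\hat u^{(k)})$ is non-decreasing in $k$ and $\Delta(\hat b^{(k)})$ is non-increasing in $k$. Both are bounded by (\ref{eq:bounds}), and the means do not depend on $k$. Hence $(\hat u^{(k)},\hat b^{(k)})$ converges to a pair $(u,b)\in\Cp\times\Cm$, which again satisfies (\ref{eq:ident}). Finally, Lemma \ref{lem:sums}(i), applied to $y-\hat b^{(k-1)}$ and to $\hat u^{(k)}-y$, gives
$$S\big(y-\hat u^{(k)}-\hat b^{(k-1)}\big)\ \geq\ 0\ \geq\ S\big(y-\hat u^{(k)}-\hat b^{(k)}\big).$$
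In the limit, $S(y-u-b)=0$. Thus $u+b=y$, and $(u,b)=(u^\star,b^\star)$.
\end{proof}

Two features of this proof have well-known antecedents. Deducing the convergence of a projection method from monotonicity and boundedness in the order of the cone is a standard device in complementarity theory \cite{IN90}. For $k=1$, the bounds on $\Delta(\hat u^{(k)})$ in (\ref{eq:bounds}) are a discrete form of the Lewy--Stampacchia inequality for the obstacle problem (see \cite{GM}).

\section{Discussion}\label{sec:discussion}

The Appendix contains the whole proof of Theorem \ref{theo:main}, starting from the definition of a nearest point. It uses summation by parts, and the fact that a convex sequence lies below its chords. The single inequality (\ref{eq:squeeze}) takes the place of the reduction to pointed cones, the computation of generators, the Isac--N\'emeth theorem and the comparison of distances. The first of the two original inductions also disappears, since Proposition \ref{pro:update} exhibits each increment as a projection onto a monotone cone.

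\medskip

The study of the limits is shortened as well. In \cite{GJNN}, their existence is taken from the results of Bauschke and Borwein on alternating projections \cite{BB}. Identifiability comes from an analysis of the level sets of the fit, and the limits are determined through the total variation norm. Here all three points rest on the bounds (\ref{eq:bounds}). These also carry a little more information: at each position, the jump of the fitted vector moves monotonically from zero to the jump of the data.

\medskip

The reduction to pointed cones \cite[Theorem 1]{GJNN} has played no role. Since it concerns an arbitrary closed convex cone $\mathcal C\subset\R^n$, we record its authors' argument in condensed form. Let $L=\mathcal C\cap(-\mathcal C)$ and $K=\mathcal C\cap L^\perp$, and let $P_{\mathcal C}$, $P_K$ and $\pi$ be the projections onto $\mathcal C$, $K$ and $L^\perp$. As $\mathcal C+L=\mathcal C$, we have $x\in\mathcal C$ if and only if $\pi x\in K$, and Pythagoras' theorem gives $\pi P_{\mathcal C}=P_K\pi$. The implication $x'-x\in\mathcal C\Rightarrow P_{\mathcal C}x'-P_{\mathcal C}x\in\mathcal C$ is therefore the same as $\pi x'-\pi x\in K\Rightarrow P_K\pi x'-P_K\pi x\in K$. Hence $P_{\mathcal C}$ is isotone on $\R^n$ if and only if $P_K$ is isotone on $L^\perp$.

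\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sums}}

(i) Assume that $u=\iso(z)$. Subtracting $t$ from the first $i$ coordinates of $u$ changes $\|z-u\|^2$ by $2tS_i(z-u)+it^2$. The modified vector stays in $\Cp$ for all $t>0$, and also for small $t<0$ if $i$ is a knot. By minimality, $S_i(z-u)\geq0$, with equality at the knots.

\medskip

Conversely, assume these conditions. As $S_n(z-u)=0$, summation by parts gives
$$\langle z-u,v\rangle=-\sum_{i=1}^{n-1}S_i(z-u)\,(v_{i+1}-v_i).$$
This is non-positive for $v\in\Cp$, and zero for $v=u$. Thus, for all $v\in\Cp$,
$$\|z-v\|^2=\|z-u\|^2-2\langle z-u,v\rangle+\|u-v\|^2\geq\|z-u\|^2+\|u-v\|^2,$$
and $u=\iso(z)$.

\medskip

(ii) Let $u=\iso(z)$. At the knots of $u$, the sequence $S(c)-S(u)$ equals $S(c)-S(z)$, which is non-positive. Between consecutive knots it is convex, because $S(c)$ is convex and $S(u)$ is affine. Hence it is non-positive everywhere.\hfill$\Box$

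\subsection{Proof of Proposition \ref{pro:update}}

Put $c=z'-z\in\Cp$, $u=\iso(z)$ and $w=\iso(z'-u)$. Since
$$S(z'-u)=S(c)+S(z-u)\geq S(c),$$
Lemma \ref{lem:sums}(ii) gives $S(w)\geq S(c)$. Together with Lemma \ref{lem:sums}(i) for $w$, this yields
\begin{equation}\label{eq:squeeze}
0\ \leq\ S(z'-u-w)\ \leq\ S(z-u).
\end{equation}
The middle term vanishes at the knots of $w$, because $w=\iso(z'-u)$. It vanishes at the knots of $u$, because the right-hand term does. Every knot of $u+w\in\Cp$ is a knot of $u$ or of $w$, so $u+w=\iso(z')$ by Lemma \ref{lem:sums}(i). This proves (\ref{eq:up-iso}), and applying it to $-z$ and $-z'$ gives (\ref{eq:up-anti}).\hfill$\Box$

\subsection{Proof of Theorem \ref{theo:main}}

For $k=1$, the two algorithms have the same definition. Assume the result up to rank $k$. Then $\tilde y^{(k)}=\hat u^{(k)}+\hat b^{(k)}$, and $\hat b^{(k-1)}-\hat b^{(k)}=-\tilde b^{(k)}\in\Cp$. Formula (\ref{eq:up-iso}), with $z=y-\hat b^{(k-1)}$ and $z'=y-\hat b^{(k)}$, gives
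$$\hat u^{(k+1)}=\hat u^{(k)}+\iso\big(y-\hat b^{(k)}-\hat u^{(k)}\big)=\hat u^{(k)}+\tilde u^{(k+1)}.$$
In particular, $\hat u^{(k)}-\hat u^{(k+1)}\in\Cm$ and $\hat u^{(k+1)}+\hat b^{(k)}=\tilde y^{(k)}+\tilde u^{(k+1)}$. Formula (\ref{eq:up-anti}), with $z=y-\hat u^{(k)}$ and $z'=y-\hat u^{(k+1)}$, gives
$$\hat b^{(k+1)}=\hat b^{(k)}+\anti\big(y-\hat u^{(k+1)}-\hat b^{(k)}\big)=\hat b^{(k)}+\tilde b^{(k+1)}.$$
This is the result at rank $k+1$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Ayer} M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid and E. Silverman. An empirical distribution function for sampling with incomplete information. \emph{Ann. Math. Statist.}, 26:641--647, 1955.

\bibitem{BBBB} R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{BB} H. H. Bauschke and J. M. Borwein. Dykstra's alternating projection algorithm for two sets. \emph{J. Approx. Theory}, 79:418--443, 1994.

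\bibitem{BY} P. B\"uhlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.}, 98:324--339, 2003.

\bibitem{BHT} A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. \emph{Ann. Statist.}, 17:453--510, 1989.

\bibitem{GM} N. Gigli and S. Mosconi. The abstract Lewy--Stampacchia inequality and applications. \emph{J. Math. Pures Appl.}, 104:258--275, 2015.

\bibitem{GHJM} A. Guyader, N. Hengartner, N. J\'egou and E. Matzner-L{\o}ber. Iterative isotonic regression. \emph{ESAIM Probab. Stat.}, 19:1--23, 2015.

\bibitem{GJNN} A. Guyader, N. J\'egou, A. B. N\'emeth and S. Z. N\'emeth. A geometrical approach to iterative isotone regression. \emph{Appl. Math. Comput.}, 227:359--369, 2014. arXiv:1211.3930.

\bibitem{IN86} G. Isac and A. B. N\'emeth. Monotonicity of metric projections onto positive cones of ordered Euclidean spaces. \emph{Arch. Math.}, 46:568--576, 1986.

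\bibitem{IN90} G. Isac and A. B. N\'emeth. Projection methods, isotone projection cones, and the complementarity problem. \emph{J. Math. Anal. Appl.}, 153:258--275, 1990.

\bibitem{NN12} A. B. N\'emeth and S. Z. N\'emeth. Isotonicity of the projection onto the monotone cone. arXiv:1201.4677, 2012.

\bibitem{NN13} A. B. N\'emeth and S. Z. N\'emeth. Lattice-like operations and isotone projection sets. \emph{Linear Algebra Appl.}, 439:2815--2828, 2013.

\bibitem{N12} S. Z. N\'emeth. A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces. arXiv:1212.5438, 2012.

\end{thebibliography}

\end{document}
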